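\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\Reg}{\mathfrak{R}}
\newcommand{\Sur}{\mathfrak{S}}
\newcommand{\bj}{\boldsymbol{j}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Adversarial bandits with unknown fidelity rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{loyalty points} model of fidelity bandits, the reward of an arm is the sum of a base reward, chosen by an adversary, and a fidelity reward, determined by how often the arm has been played. Existing guarantees require the fidelity functions and the horizon to be known in advance. We show that, for the weak regret, neither is needed. For decreasing fidelity rewards we give a polynomial-time anytime policy that observes only the sum of the two rewards and has weak regret $\wt O(\sqrt{KT})$. This is optimal up to logarithmic factors. Thus one policy is nearly minimax optimal for adversarial bandits, for rotting bandits, and for all superpositions of the two. For general fidelity rewards that are reported as they are earned, we obtain weak regret $\wt O(\sqrt{(1+b)KT})$, where $b$ bounds the distance of the cumulative fidelity rewards from concavity. Sublinear regret is impossible once $Kb$ is of order $T$. Finally, a player who does not know the fidelity functions, or does not know the horizon, cannot guarantee any fixed fraction of the gap between the weak and the mean benchmarks. Our main tool is a new strengthening of the usual bandit regret, which can still be minimized at the rate $\sqrt{KT}$ up to logarithmic factors.
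\end{abstract}

\section{Introduction}

Suppose that a streaming service suggests one of $K$ genres to a viewer every evening. The appeal of a genre moves with new releases, the weather and the news, and the service has no model for any of these. It also moves because of the service's own choices, since the fiftieth crime drama is less exciting than the first. When a suggestion goes down badly, the service cannot tell which of the two effects is to blame. Nor does it know how quickly the viewer tires of each genre, or for how long the viewer will stay.

Each effect is well understood in isolation. The first gives the adversarial bandit problem and the second gives the rotting bandit problem. Both have minimax regret of order $\sqrt{KT}$, up to logarithmic factors, but the solutions have little in common. Adversarial algorithms compete with single arms, which are poor strategies when arms wear out. Algorithms for rotting bandits treat the recent rewards of an arm as an upper bound on its next reward, which an adversary can invalidate at will.

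\citet{LPS21} brought the two effects together in their \emph{loyalty points} model, and introduced the weak, mean and strong regrets to measure performance in it. For decreasing fidelity rewards they showed that the strong regret can be linear, and bounded the other two by $\wt O(K\sqrt T)$. Their policy is given all the fidelity functions and the horizon, and its running time is exponential in $K$. They asked whether the fidelity functions can be unknown, whether the horizon can be unknown, whether there is an efficient policy, and what the optimal rates are.

Our main result (Theorem~\ref{thm:main}) answers these four questions together for the weak regret with decreasing fidelity rewards. There is a policy that is told only $K$, observes only a noisy version of its total reward, runs in polynomial time, and has weak regret $\wt O(\sqrt{KT})$ at all times $T$ with high probability. Adding unknown decay to an adversarial bandit problem therefore costs at most logarithmic factors.

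We then examine how far this result can be pushed. It does not extend to the mean regret, or to any nontrivial mixture of the weak and mean regrets (Theorem~\ref{thm:mean}). Hence the knowledge used by \citet{LPS21} is necessary for the guarantee they obtain. On the other hand, it does extend well beyond decreasing fidelity rewards. If the cumulative fidelity rewards are within $b$ of being concave, and each fidelity reward is reported once it is earned, then the weak regret is $\wt O(\sqrt{(1+b)KT})$ (Theorem~\ref{thm:general}). This gives the optimal rate for unknown coupon rewards. Together with a lower bound, it also locates the threshold for sublinear regret at $Kb\asymp T$. Table~\ref{tab:summary} collects these bounds.

The proof has two steps. By linear programming duality, the weak regret is at most a quantity that we call the \emph{survivor regret}, whose definition does not involve fidelity rewards at all. Arms die at hidden times, and whenever the player pulls a dead arm it is compared with the worst arm still alive. We then minimize the survivor regret by arranging the arms in a binary tree and letting each node learn when to hand its probability mass over to its sibling.

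\subsection{Related work}

The adversarial bandit problem is due to \citet{ACFS02}. Rewards that decay with the number of plays were studied by \citet{HKR16}, who showed that greedy play is optimal when the rewards are known, and by \citet{LCM17}. \citet{Sez19,Sez20} obtained the rate $\wt O(\sqrt{KT})$ for unknown decay and stationary base rewards. They also allow sub-Gaussian noise and prove gap-dependent logarithmic bounds, which we do not. The algorithm of \citet{Sez20} can alternatively handle decay with time, but they show that the regret with respect to the best sequence of arms is linear when both kinds of decay are present. The closest work to ours is that of \citet{LPS21}, described above. We know of no earlier guarantee that covers adversarial base rewards and unknown decay together.

The survivor regret is related to swap regret and to regret with time selection \citep{Leh03,BM07}. The general bounds for swap regret under bandit feedback are of order $K\sqrt T$ \citep{Sto05,Ito20}, so they do not give the rate we are after. Shrinking sets of actions appear in the dying experts problem of \citet{SAM19}. There the deaths are announced, feedback is full, and the comparison is with the best ranking of the experts.

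Our algorithm borrows three standard devices: playing the stationary distribution of a chain built from several learners \citep{BM07}, the fixed share update \citep{HW98}, and implicit exploration \citep{KNVM14,Neu15}. The new ingredients are the reduction to the survivor regret, its decomposition along a tree of arms, and the learning rates that this decomposition permits.

\section{Problem setup}

There are $K\ge2$ arms, and we write $[K]=\{1,\dots,K\}$. Before play begins, an adversary fixes base rewards $X_{t,j}\in[0,1]$ and fidelity functions $f_j:\{1,2,\dots\}\to[0,1]$. Here $f_j(n)$ is the fidelity reward for the $n$-th play of arm $j$. We put $F_j(n)=\sum_{i=1}^nf_j(i)$. Let $J_t$ be the arm chosen in round $t$, and let $N_{t,j}$ count the plays of arm $j$ in the first $t$ rounds. The reward available from arm $j$ in round $t$ is
\[
Y_{t,j}=X_{t,j}+f_j(N_{t-1,j}+1)~.
\]
The player observes a number $\wt Y_t\in[0,2]$ whose conditional expectation, given the past and $J_t$, is $Y_{t,J_t}$. The noiseless case $\wt Y_t=Y_{t,J_t}$ is the adversarial problem, and the case $X_{t,j}=\mu_j$ is the stochastic one.

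We speak of \emph{aggregate feedback} if the player sees nothing but $\wt Y_t$. We speak of \emph{itemized feedback} if it also sees the fidelity reward it has just earned, as it does in \citet{LPS21}. Unless stated otherwise, the player is given neither the functions $f_j$ nor the horizon. The letters $C$ and $c$ denote positive universal constants.

\subsection{Regret}

The \emph{type} of a sequence $\bj\in[K]^T$ is the vector $\bN=(N_1,\dots,N_K)$ that records how often it plays each arm. The total reward of the sequence is
\[
S_T(\bj)=\sum_{t=1}^TX_{t,j_t}+\sum_{j=1}^KF_j(N_j)~.
\]
In the stochastic problem only the type matters. In the adversarial problem the order matters too, and a type may be valued by its worst ordering or by its average ordering. This leads to the benchmarks
\[
W_T=\max_{\bN}\ \min_{\bj\text{ of type }\bN}S_T(\bj)~,\qquad
M_T=\max_{\bN}\sum_{j=1}^K\Big(\frac{N_j}{T}\sum_{t=1}^TX_{t,j}+F_j(N_j)\Big)~.
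\]
With $\bJ=(J_1,\dots,J_T)$, the \emph{weak regret} and the \emph{mean regret} are
\[
\Reg_T^\flat=W_T-S_T(\bJ)~,\qquad \Reg_T^\natural=M_T-S_T(\bJ)~.
\]
The benchmark $W_T$ is always at least the reward of the best single arm. If the base rewards are constant in time, it equals the reward of the best of all $K^T$ sequences. A bound on the weak regret therefore contains the usual guarantees for both adversarial and rotting bandits.

\begin{remark}
\citet{LPS21} call a set of sequences \emph{sufficient} if it contains an optimal sequence for every stochastic instance. Their weak benchmark is the minimum, over minimal sufficient sets, of the best reward in the set. This is at most $W_T$: the set consisting of one worst ordering of each type is sufficient, so it contains a minimal sufficient set. Our upper bounds thus apply to their definition. So do the lower bounds of Section~\ref{sec:lower}, in which either the fidelity rewards vanish or the base rewards are constant.
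\end{remark}

\subsection{Fidelity reward functions}

Let $f$ be a fidelity function with cumulative reward $F$, and let $\ol F$ be the least concave majorant of $F$ on $\{0,\dots,T\}$. The \emph{concavity defect} of $f$ is
\[
\Gamma_T(f)=\max_{0\le n\le T}\big(\ol F(n)-F(n)\big)~.
\]
Decreasing (that is, nonincreasing) fidelity rewards have defect $0$. Coupon rewards, for which $F(n)=r\lfloor n/\rho\rfloor$ with $r\in[0,1]$, have defect at most $1$ whatever the period $\rho$. A constant bonus that starts after $m$ plays has defect at most $m$. General increasing rewards can have a defect of order $T$.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Decreasing & Coupons & Defect at most $b$\\
\midrule
Known $f_j$ and $T$ & $\wt O(K\sqrt T)$ & $\wt O(\sqrt{KT})$ & not treated\\
\midrule
Unknown $f_j$ and $T$ & $\wt O(\sqrt{KT})$ & $\wt O(\sqrt{KT})$ & $\wt O(\sqrt{(1+b)KT})$\\
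 & [Theorem~\ref{thm:main}] & [Theorem~\ref{thm:general}] & [Theorem~\ref{thm:general}]\\
Lower bound & $\Omega(\sqrt{KT})$ & $\Omega(\sqrt{KT})$ & $\Omega(\min\{T,\sqrt{KT}+Kb\})$\\
\bottomrule
\end{tabular}
\caption{Weak regret in the adversarial loyalty points model, for $T\ge K$. The first row is from \citet{LPS21} and also holds for the mean regret. Theorem~\ref{thm:main} uses aggregate feedback and Theorem~\ref{thm:general} uses itemized feedback. The notation $\wt O$ hides logarithmic factors.}
\label{tab:summary}
\end{table}

\section{Loyalty points model: unknown decreasing fidelity rewards}

To shorten the statements, define
\[
\mathcal E(T,\delta)=(\log K)^{3/2}\sqrt{KT}\,\Big(\sqrt{\log(KT)}+\log(1/\delta)\Big)~.
\]

\begin{theorem}\label{thm:main}
Consider the adversarial loyalty points bandit problem with nonincreasing fidelity rewards and aggregate feedback. There is a policy, depending only on $K$ and using $O(K^3)$ operations per round, with the following property. For all base rewards, all nonincreasing fidelity functions and all $\delta\in(0,1)$, with probability at least $1-\delta$,
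\[
\Reg_T^\flat\le C\,\mathcal E(T,\delta)\qquad\text{for all }T\ge1~.
\]
In particular, $\E\Reg_T^\flat=O\big((\log K)^{3/2}\sqrt{KT\log(KT)}\big)$.
\end{theorem}

The next two subsections prove the theorem.

\subsection{Surviving arms}

Consider a general bandit game. In round $t$ the environment chooses mean losses $\ell_{t,j}\in[0,1]$, which may depend on the past. The player chooses $J_t$ and observes $L_t\in[0,1]$, whose conditional expectation given the past and $J_t$ is $\ell_{t,J_t}$. We define the \emph{survivor regret} as
\[
\Sur_T=\max_{[K]\supseteq A_1\supseteq\dots\supseteq A_T\neq\emptyset}\ \sum_{t=1}^T\one_{\{J_t\notin A_t\}}\Big(\ell_{t,J_t}-\max_{k\in A_t}\ell_{t,k}\Big)~.
\]
One may think of $A_t$ as the set of arms alive at time $t$. These sets are chosen in hindsight, and dead arms can still be played. Taking $A_t=\{k\}$ for all $t$ shows that $\Sur_T$ is at least the usual regret. The additional demand is that gains made on living arms cannot be used to offset losses made on dead ones.

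We view the fidelity problem as such a game by setting
\begin{equation}\label{eq:loss}
\ell_{t,j}=\frac{3-Y_{t,j}}4~,\qquad L_t=\frac{3-\wt Y_t}4~.
\end{equation}
This scaling accommodates observations in $[-1,3]$, which we need in Section~\ref{sec:general}.

\begin{lemma}\label{lem:reduction}
If the fidelity functions are nonincreasing, then $\Reg_T^\flat\le4\,\Sur_T$ for every sequence of plays.
\end{lemma}

\begin{proof}
Fix a type $\bN$. Finding its worst ordering is a transportation problem: minimize $\sum_{t,j}z_{t,j}X_{t,j}$ over $z\ge0$, subject to $\sum_jz_{t,j}=1$ and $\sum_tz_{t,j}=N_j$. This linear program has an integral optimum. By duality, there are real numbers $u_1,\dots,u_T$ and $\lambda_1,\dots,\lambda_K$ such that
\begin{equation}\label{eq:dual}
u_t\le X_{t,j}+\lambda_j\ \text{ for all }t,j~,\qquad
\min_{\bj\text{ of type }\bN}S_T(\bj)=\sum_{t=1}^Tu_t+\sum_{j=1}^K\big(F_j(N_j)-\lambda_jN_j\big)~.
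\end{equation}
Since $\sum_jN_j=T$, both statements are preserved if the same constant is added to every $u_t$ and every $\lambda_j$. We choose this constant so that
\begin{equation}\label{eq:normal}
\max_{j\in[K]}\big(f_j(N_{T,j}+1)-\lambda_j\big)=0~,
\end{equation}
where $N_{T,j}$ are the player's own final counts. Define
\[
A_t=\{j: f_j(N_{t-1,j}+1)\ge\lambda_j\}~.
\]
These sets shrink with $t$, because the $f_j$ are nonincreasing. They are nonempty, because they contain a maximizer in \eqref{eq:normal}. By \eqref{eq:dual}, every $k\in A_t$ satisfies
\[
Y_{t,k}\ge u_t+\big(f_k(N_{t-1,k}+1)-\lambda_k\big)\ge u_t~.
\]
Write $x_+=\max\{x,0\}$. Considering the cases $J_t\in A_t$ and $J_t\notin A_t$ separately, we obtain
\[
Y_{t,J_t}\ge u_t+\big(f_{J_t}(N_{t,J_t})-\lambda_{J_t}\big)_+-\one_{\{J_t\notin A_t\}}\Big(\min_{k\in A_t}Y_{t,k}-Y_{t,J_t}\Big)~.
\]
Summing over $t$ gives
\[
S_T(\bJ)\ge\sum_{t=1}^Tu_t+\sum_{j=1}^K\sum_{n=1}^{N_{T,j}}\big(f_j(n)-\lambda_j\big)_+-4\,\Sur_T~.
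\]
By \eqref{eq:normal}, $f_j(n)\le\lambda_j$ for all $n>N_{T,j}$. The inner sum is therefore unchanged if it is extended to all $n\ge1$, so it is at least $F_j(N_j)-\lambda_jN_j$. Comparing with \eqref{eq:dual} and maximizing over $\bN$ completes the proof.
\end{proof}

\subsection{Minimizing the survivor regret}

There may be $K-1$ deaths, and paying for a fresh bandit problem after each of them would give regret of order $K\sqrt T$. To do better, we compare a dead arm with a \emph{nearby} survivor.

Split $[K]$ into two parts whose sizes differ by at most one, and continue recursively until single arms remain. This gives a binary tree of depth $d=\lceil\log_2K\rceil$. Let $V$ be the set of nodes other than the root. We identify a node $v$ with its set of arms and denote its sibling by $v'$. For a distribution $p$ on $[K]$ we write $p(v)=\sum_{j\in v}p_j$. Each arm lies in at most $d$ nodes of $V$, so
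\begin{equation}\label{eq:tree}
\sum_{v\in V}|v'|=\sum_{v\in V}|v|\le Kd~,\qquad\sum_{v\in V}p(v)\le d~.
\end{equation}

\begin{lemma}\label{lem:tree}
For every $m$ and every sequence of plays and losses, there are (possibly empty) intervals $I_v\subseteq[m]$ and arms $k_v\in v'$, for $v\in V$, such that
\[
\Sur_m\le\sum_{v\in V}\sum_{t\in I_v}\one_{\{J_t\in v\}}\big(\ell_{t,J_t}-\ell_{t,k_v}\big)~.
\]
\end{lemma}

\begin{proof}
Let $A_1\supseteq\dots\supseteq A_m$ attain the maximum in the definition of $\Sur_m$, and put
\[
I_v=\{t\le m: v\cap A_t=\emptyset,\ v'\cap A_t\neq\emptyset\}~.
\]
The first condition holds on a final segment of $[m]$ and the second on an initial segment, so $I_v$ is an interval. If it is nonempty, choose $k_v\in v'$ that is alive at its last round. Then $k_v\in A_t$ for all $t\in I_v$. Otherwise choose $k_v\in v'$ arbitrarily.

If $J_t\in A_t$, no node $v$ satisfies both $J_t\in v$ and $t\in I_v$. If $J_t\notin A_t$, exactly one does, namely the largest node that contains $J_t$ and is disjoint from $A_t$. For this node, $\ell_{t,k_v}\le\max_{k\in A_t}\ell_{t,k}$.
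\end{proof}

The lemma suggests placing a learner at each node $v$. Its options are to do nothing, which we call option $0$, or to redirect the plays of arms in $v$ to an arm $k\in v'$. It only has to compete with sequences of options that switch at most twice. We give it the learning rate $\eta_v=\gamma/|v'|$. The many small nodes then react quickly, and only the few large nodes react slowly. The player follows the stationary distribution of the proposed redirections. Figure~\ref{alg:tree} gives the details.

\begin{figure}[t]
\centering
\fbox{\parbox{0.93\textwidth}{
\textbf{Input:} number of rounds $n$, parameter $\gamma\in(0,1]$.

\textbf{Initialize:} $\beta=1/(n+1)$. For each $v\in V$, let $\eta_v=\gamma/|v'|$ and let $x_{1,v}$ be the uniform distribution on $v'\cup\{0\}$.

\textbf{For} $t=1,\dots,n$:
\begin{enumerate}
\item Form the Markov chain on $[K]$ that moves from $j$ to $k\ne j$ with probability $x_{t,v,k}/d$, where $v$ is the unique node with $j\in v$ and $k\in v'$, and otherwise stays at $j$. Let $p_t$ be its stationary distribution.
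\item Play $J_t\sim p_t$ and observe $L_t$.
\item For all $v\in V$ and $k\in v'$, set
\[
\wh c_{t,v,0}=L_t\one_{\{J_t\in v\}}~,\qquad
\wh c_{t,v,k}=\frac{p_t(v)\,L_t\one_{\{J_t=k\}}}{p_{t,k}+\eta_vp_t(v)}~.
\]
\item For all $v\in V$ and $i\in v'\cup\{0\}$, set
\[
y_{t,v,i}=\frac{x_{t,v,i}\,e^{-\eta_v\wh c_{t,v,i}}}{\sum_{l}x_{t,v,l}\,e^{-\eta_v\wh c_{t,v,l}}}~,\qquad
x_{t+1,v,i}=(1-\beta)y_{t,v,i}+\frac{\beta}{|v'|+1}~.
\]
\end{enumerate}
}}
\caption{One epoch of the tree forecaster.}
\label{alg:tree}
\end{figure}

The chain in step 1 leaves arm $j$ with probability $\frac1d\sum_{v\ni j}(1-x_{t,v,0})\le1$, so it is well defined. All its off-diagonal transition probabilities are positive. Hence $p_t$ is unique and has positive entries, and it is found by solving a $K\times K$ linear system. The \emph{tree forecaster} runs the procedure afresh in epochs of length $n=1,2,4,\dots$, with
\[
\gamma=\min\Big\{1,\sqrt{K\log(Kn)/(dn)}\Big\}~.
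\]

\begin{theorem}\label{thm:survivor}
Against any environment, and for any $\delta\in(0,1)$, the tree forecaster satisfies, with probability at least $1-\delta$,
\[
\Sur_T\le C\,\mathcal E(T,\delta)\qquad\text{for all }T\ge1~.
\]
\end{theorem}

\begin{proof}
Consider first a single epoch, with rounds numbered $1,\dots,n$, and let
\[
H=1+3\log\big(K(n+1)\big)+\log(1/\delta)~.
\]
We show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:epoch}
\Sur_m\le\frac{3KdH}{\gamma}+8\gamma d^2n\qquad\text{for all }m\le n~.
\end{equation}
We write $\E_t$ for the conditional expectation given everything that precedes the draw of $J_t$.

\medskip\noindent\emph{Step 1: a single node.}
Fix $m\le n$, a node $v$, an arm $k\in v'$ and an interval $I\subseteq[m]$. Let $i_t=k$ for $t\in I$ and $i_t=0$ otherwise. The inequalities $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log z\le z-1$ give
\[
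\log\frac{y_{t,v,i_t}}{x_{t,v,i_t}}\ge\eta_v\Big(\sum_ix_{t,v,i}\wh c_{t,v,i}-\wh c_{t,v,i_t}\Big)-\frac{\eta_v^2}2\sum_ix_{t,v,i}\wh c_{t,v,i}^{\,2}~.
\]
We have $y_{t,v,i}\le x_{t+1,v,i}/(1-\beta)$ and $\beta/K\le x_{t,v,i}\le1$. Telescoping over each of the at most three stretches on which $i_t$ is constant, we see that the left-hand sides, for $t\le m$, sum to at most
\[
3\log(K/\beta)+n\log\frac1{1-\beta}\le H~.
\]
Since $\sum_{t\in I}(\wh c_{t,v,0}-\wh c_{t,v,k})=\sum_{t\le m}(\wh c_{t,v,0}-\wh c_{t,v,i_t})$, it follows that
\begin{equation}\label{eq:node}
\sum_{t\in I}\big(\wh c_{t,v,0}-\wh c_{t,v,k}\big)\le\frac H{\eta_v}+\sum_{t=1}^m\Big(\wh c_{t,v,0}-\sum_ix_{t,v,i}\wh c_{t,v,i}+\frac{\eta_v}2\sum_ix_{t,v,i}\wh c_{t,v,i}^{\,2}\Big)~.
\end{equation}

\medskip\noindent\emph{Step 2: summing over the nodes.}
For $k\in v'$, let $a_{t,v,k}=x_{t,v,k}\,p_t(v)/p_{t,k}$. By stationarity, the flow into arm $k$ equals the flow out of it. That is,
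\begin{equation}\label{eq:balance}
\sum_{v:\,k\in v'}a_{t,v,k}=\sum_{v\ni k}(1-x_{t,v,0})\le d~.
\end{equation}
Define
\[
\xi_t=\sum_{v\in V}\sum_{k\in v'}a_{t,v,k}\,\eta_v\,\wh c_{t,v,k}\ge0~.
\]
Among the estimates $\wh c_{t,v,k}$ with $k\in v'$, only those with $k=J_t$ can be nonzero. For these, the definition rearranges to
\begin{equation}\label{eq:identity}
x_{t,v,k}\,\wh c_{t,v,k}=a_{t,v,k}\big(L_t-\eta_v\wh c_{t,v,k}\big)\le a_{t,v,k}~.
\end{equation}
The equalities in \eqref{eq:balance} and \eqref{eq:identity} yield
\[
\sum_{v\in V}\Big(\wh c_{t,v,0}-\sum_ix_{t,v,i}\wh c_{t,v,i}\Big)
=L_t\sum_{v\ni J_t}(1-x_{t,v,0})-L_t\sum_{v:\,J_t\in v'}a_{t,v,J_t}+\xi_t=\xi_t~.
\]
Treating option $0$ separately and using the inequality in \eqref{eq:identity}, we also get
\[
\sum_{v\in V}\eta_v\sum_ix_{t,v,i}\wh c_{t,v,i}^{\,2}\le\sum_{v\ni J_t}\eta_v+\xi_t\le\gamma d+\xi_t~.
\]
By \eqref{eq:tree}, $\sum_v1/\eta_v\le Kd/\gamma$. Summing \eqref{eq:node} over the nodes thus shows that, for all intervals $I_v\subseteq[m]$ and all arms $k_v\in v'$,
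\begin{equation}\label{eq:sum}
\sum_{v\in V}\sum_{t\in I_v}\big(\wh c_{t,v,0}-\wh c_{t,v,k_v}\big)\le\frac{KdH}\gamma+\frac{\gamma dn}2+\frac32\sum_{t=1}^n\xi_t~.
\end{equation}
This holds for every realization of the game.

\medskip\noindent\emph{Step 3: concentration.}
Since $\eta_v\wh c_{t,v,k}\le\one_{\{J_t=k\}}$, \eqref{eq:balance} gives $\xi_t\le d$. Since $a_{t,v,k}\le d$ and $\E_t\wh c_{t,v,k}\le p_t(v)$,
\[
\E_t\xi_t\le d\sum_{v\in V}|v'|\,\eta_v\,p_t(v)\le\gamma d^2~.
\]
As $e^z\le1+2z$ on $[0,1]$, we have $\E_te^{\xi_t/d}\le e^{2\gamma d}$. By Markov's inequality, except with probability $e^{-H}$,
\begin{equation}\label{eq:xi}
\sum_{t=1}^n\xi_t\le2\gamma d^2n+dH~.
\end{equation}

Next, fix $v\in V$ and $k\in v'$, and consider the estimation error
\begin{align*}
U_{t,v,k}&=\one_{\{J_t\in v\}}\big(\ell_{t,J_t}-\ell_{t,k}\big)-\big(\wh c_{t,v,0}-\wh c_{t,v,k}\big)\\
&=\one_{\{J_t\in v\}}\big(\ell_{t,J_t}-L_t-\ell_{t,k}\big)+\wh c_{t,v,k}~.
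\end{align*}
The first term in the last line lies in $[-2,1]$ and has conditional mean $-p_t(v)\ell_{t,k}$. At most one of the two terms is nonzero, because $k\notin v$. In particular, $\eta_vU_{t,v,k}\le1$. Put $s=p_{t,k}/(p_{t,k}+\eta_vp_t(v))$. Using $L_t^2\le L_t$,
\[
\E_t\big[\wh c_{t,v,k}+\eta_v\wh c_{t,v,k}^{\,2}\big]\le p_t(v)\ell_{t,k}\big(s+s(1-s)\big)\le p_t(v)\ell_{t,k}~.
\]
Hence $\E_t[U_{t,v,k}+\eta_vU_{t,v,k}^2]\le4\eta_vp_t(v)$. As $e^z\le1+z+z^2$ for $z\le1$, this implies
\[
\E_t\exp\big(\eta_vU_{t,v,k}-4\eta_v^2p_t(v)\big)\le1~.
\]
So for each fixed interval $I\subseteq[n]$, except with probability $e^{-H}$,
\begin{equation}\label{eq:U}
\sum_{t\in I}U_{t,v,k}\le\frac H{\eta_v}+4\gamma\sum_{t=1}^np_t(v)~.
\end{equation}
There are at most $Kdn^2$ triples $(v,k,I)$ with $I$ nonempty, and $(Kdn^2+1)e^{-H}\le\delta$. Thus, with probability at least $1-\delta$, \eqref{eq:xi} holds and \eqref{eq:U} holds for all triples.

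On this event we may use the intervals and arms supplied by Lemma~\ref{lem:tree}, even though they are chosen in hindsight. Adding \eqref{eq:U} over the nodes to \eqref{eq:sum}, and using \eqref{eq:tree} and \eqref{eq:xi}, we obtain
\[
\Sur_m\le\frac{2KdH}\gamma+\frac92\gamma dn+3\gamma d^2n+\frac32dH~.
\]
Since $K\ge2$ and $\gamma\le1$, this proves \eqref{eq:epoch}.

\medskip\noindent\emph{Step 4: summing over the epochs.}
Apply \eqref{eq:epoch} to the epoch of length $n$, conditionally on the earlier epochs, with $\delta/(2n)$ in place of $\delta$. The failure probabilities sum to at most $\delta$. If $\gamma<1$, the right-hand side of \eqref{eq:epoch} is $O(\mathcal E(n,\delta))$. If $\gamma=1$, then $n\le K\log(Kn)$, and the trivial bound $n\le\sqrt{Kn\log(Kn)}$ is again $O(\mathcal E(n,\delta))$.

A shrinking sequence of nonempty sets restricts to such a sequence on each epoch. Hence $\Sur_T$ is at most the sum of the survivor regrets of the epochs begun by time $T$, the last of which may be incomplete. Their lengths are distinct powers of two not exceeding $T$, so the sum is $O(\mathcal E(T,\delta))$.
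\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run the tree forecaster on the losses \eqref{eq:loss}, and combine Lemma~\ref{lem:reduction} with Theorem~\ref{thm:survivor}. The policy does not depend on $\delta$, so the bound in expectation follows by integrating the tail.
\end{proof}

\subsection{Nearly stochastic rewards}

Theorem~\ref{thm:main} also controls the regret with respect to the best of all sequences, as long as the differences between the base rewards of the arms are fairly stable. Let
\[
D_T=\inf_{\mu\in\R^K}\sum_{t=1}^T\Big(\max_j(X_{t,j}-\mu_j)-\min_j(X_{t,j}-\mu_j)\Big)~.
\]

\begin{corollary}
For nonincreasing fidelity rewards, the policy of Theorem~\ref{thm:main} satisfies, with probability at least $1-\delta$,
\[
\max_{\bj\in[K]^T}S_T(\bj)-S_T(\bJ)\le C\,\mathcal E(T,\delta)+D_T\qquad\text{for all }T\ge1~.
\]
\end{corollary}

\begin{proof}
Two sequences of the same type have the same fidelity reward and the same value of $\sum_t\mu_{j_t}$, for every $\mu$. Their total rewards therefore differ by at most $D_T$, and so $\max_{\bj}S_T(\bj)\le W_T+D_T$.
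\end{proof}

For rotting bandits $D_T=0$, and we recover the minimax rate of \citet{Sez19} up to logarithmic factors. More generally, suppose that $X_{t,j}=\mu_j+z_t$ for all $j$ in all but $C_0$ rounds, where $(z_t)$ is arbitrary. Then $D_T\le2C_0$. Thus rotting bandits with an adversarial common trend and $C_0$ corrupted rounds can be learned with regret $\wt O(\sqrt{KT})+2C_0$, without knowledge of $C_0$.

\subsection{The mean regret}

When the fidelity functions and the horizon are known, the mean regret is also sublinear \citep{LPS21}. The next theorem shows that the two notions separate as soon as either piece of knowledge is withdrawn. For $\alpha\in[0,1]$, let
\[
\Reg_T^\alpha=(1-\alpha)\Reg_T^\flat+\alpha\Reg_T^\natural~.
\]

\begin{theorem}\label{thm:mean}
Consider the noiseless two-armed problem with nonincreasing fidelity rewards and itemized feedback. Let $T$ be even and let $\alpha\in(0,1]$.
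\begin{enumerate}
\item[(i)] For every policy that is told $T$ but not the fidelity functions, there is an instance with $\E\Reg_T^\alpha\ge\alpha T/16$.
\item[(ii)] For every policy that is told the fidelity functions but not the horizon, there is an instance with $\E\Reg_t^\alpha\ge\alpha T/16$ for some $t\in\{T/2,T\}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:mean}. The idea is that a small mean regret requires spreading the well-paid plays of an arm over the whole game. This cannot be done without knowing how many such plays there are and how long the game lasts.

\begin{remark}
Averaging over shorter periods is possible. Let $B$ divide $T$, and let $W_T^{(B)}$ be the weak benchmark computed after averaging the base rewards over consecutive blocks of $B$ rounds. Thus $W_T^{(1)}=W_T$ and $W_T^{(T)}=M_T$. Holding each chosen arm for a whole block, and averaging the observations, gives a problem with $T/B$ rounds and nonincreasing fidelity rewards. Every type can be turned into one whose entries are multiples of $B$ by reassigning at most $KB$ plays, and each reassignment changes the reward by at most $2$. By Theorem~\ref{thm:main}, the expected regret with respect to $W_T^{(B)}$ is then
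\[
O\big((\log K)^{3/2}\sqrt{KBT\log(KT/B)}+KB\big)~.
\]
For fixed $K$, this is sublinear whenever $B=o(T)$.
\end{remark}

\section{Loyalty points model: unknown general fidelity rewards}
\label{sec:general}

We now allow arbitrary fidelity functions with values in $[0,1]$, and assume itemized feedback.

\subsection{Minimizing the weak regret}

\begin{theorem}\label{thm:general}
For every integer $b\ge1$ there is a policy, depending only on $K$ and $b$ and using $O(K^3)$ operations per round, with the following property. For all base rewards, all fidelity functions and all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\Reg_T^\flat\le C\,\mathcal E(T,\delta)+10\sqrt{bKT}\qquad\text{for all $T$ such that }\max_j\Gamma_T(f_j)\le b~.
\]
\end{theorem}

The policy replaces each fidelity function $f$ by a nonincreasing surrogate $g$ that can be computed as the rewards arrive. Like the index of \citet{Sez20}, the surrogate is a minimum of optimistic averages. Partition the positive integers into consecutive blocks $Q_1,Q_2,\dots$ with $|Q_i|=bi$, and let $\varphi_i$ be the average of $f$ over $Q_i$. Let $g$ take the value $g_i$ on $Q_i$, where
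\[
g_1=1~,\qquad g_{i+1}=\min\{g_i,\ \varphi_i+1/i\}~.
\]
Then $g$ is nonincreasing with values in $[0,1]$, and $g(n)$ is determined by $f(1),\dots,f(n-1)$. Let $G$ be its cumulative reward.

\begin{lemma}\label{lem:surrogate}
If $\Gamma_T(f)\le b$, then $0\le G(N)-F(N)\le10\sqrt{bN}$ for all $0\le N\le T$.
\end{lemma}

\begin{proof}
Let $\ol f(n)=\ol F(n)-\ol F(n-1)$ for $n\le T$, and $\ol f(n)=0$ for $n>T$. The slopes of $\ol F$ are slopes of chords of $F$, so $\ol f$ is nonincreasing with values in $[0,1]$. Let $\ol\varphi_i$ be its average over $Q_i$, and put $\ol\varphi_0=1$.

The case $N=0$ is trivial, so suppose that $N\in Q_r$. For $i<r$ we have $Q_i\subseteq[T]$, and $0\le\ol F-F\le b$ implies $|\varphi_i-\ol\varphi_i|\le1/i$. Since $(\ol\varphi_i)$ is nonincreasing, it follows that
\[
\ol\varphi_{i-1}\le g_i\le\ol\varphi_{i-1}+\frac2{i-1}\qquad\text{for }2\le i\le r~.
\]
The left inequality shows that $g\ge\ol f$ on $Q_1\cup\dots\cup Q_r$. Hence $G(N)\ge\ol F(N)\ge F(N)$, and
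\[
G(N)-\ol F(N)\le\sum_{i=1}^rbi\,(g_i-\ol\varphi_i)\le br\sum_{i=1}^r(\ol\varphi_{i-1}-\ol\varphi_i)+\sum_{i=2}^r\frac{2bi}{i-1}\le br+4b(r-1)~.
\]
Adding $\ol F(N)-F(N)\le b$ gives $G(N)-F(N)\le5br$. If $r\ge2$, then $N\ge br(r-1)/2\ge br^2/4$, so $5br\le10\sqrt{bN}$. If $r=1$, then $G(N)-F(N)\le N\le\sqrt{bN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
In each round, subtract the reported fidelity reward from $\wt Y_t$ and add the corresponding value of the surrogate. The result lies in $[-1,3]$. It is an unbiased observation for the problem with the same base rewards and the surrogate fidelity functions. Run the tree forecaster on these observations, using \eqref{eq:loss}. By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:survivor}, with probability at least $1-\delta$ the weak regret in the surrogate problem is at most $C\,\mathcal E(T,\delta)$ for all $T$.

By Lemma~\ref{lem:surrogate}, the weak benchmark of the true problem is at most that of the surrogate problem. By the same lemma, the player's true reward falls short of its surrogate reward by at most $10\sum_j\sqrt{bN_{T,j}}\le10\sqrt{bKT}$.
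\end{proof}

\subsection{Lower bounds}
\label{sec:lower}

The proofs of the next two theorems are in Appendices~\ref{app:rate} and~\ref{app:every}.

\begin{theorem}\label{thm:rate}
Let $T\ge K$ and let $b\ge0$ be an integer. For every policy, even one that is told $T$ and $b$, there is a noiseless instance with $\max_j\Gamma_T(f_j)\le b$ such that
\[
\E\Reg_T^\flat\ge c\min\{T,\ \sqrt{KT}+Kb\}~.
\]
\end{theorem}

For bounded $b$, and in particular for decreasing and coupon rewards, the minimax weak regret is therefore $\sqrt{KT}$ up to logarithmic factors. For growing $b$ our upper and lower bounds on the rate do not match, but they give the same threshold. Provided that $K=o(T/\log^4T)$, the minimax weak regret over unknown fidelity functions with defect at most $b$ is $o(T)$ \emph{if and only if} $Kb=o(T)$.

The defect also measures the difficulty of each individual fidelity function, if one asks for a guarantee at all times as in Theorem~\ref{thm:general}. This is so even for a player who knows the whole instance.

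\begin{theorem}\label{thm:every}
Let $K=2$, let $f_1=f$ be any fidelity function, and let $f_2\equiv0$. For every $T$ there are constant base rewards such that every sequence of plays satisfies
\[
\max_{t\le T}\Reg_t^\flat\ge\Gamma_T(f)/2~.
\]
\end{theorem}

\section{Conclusion}

We have shown that the adversarial loyalty points problem can be solved without advance knowledge of the fidelity rewards or the horizon. For decreasing fidelity rewards this can be done efficiently, from aggregate feedback, and at essentially the rate of the classical bandit problem. The weak regret is well suited to this setting: it contains the standard guarantees for adversarial and rotting bandits, and no fixed fraction of the gap to the mean benchmark can be added to it.

Some questions remain. We do not know whether the term $\sqrt{bKT}$ in Theorem~\ref{thm:general} can be reduced to $Kb$, or whether that theorem holds with aggregate feedback. We also do not know which of the logarithmic factors in Theorem~\ref{thm:main} are necessary. Finally, our reduction relies on the fidelity reward depending only on the type of a sequence, so it does not apply to the subscription model of \citet{LPS21}.

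\appendix

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:mean} (The mean regret requires advance knowledge)}
\label{app:mean}

The construction is in the spirit of Proposition~1 of \citet{Sez20}, which concerns the regret with respect to the best sequence. We use two instances. In both, $X_{t,2}=1/2$ and $f_2\equiv0$. Arm $1$ is given by
\begin{align*}
\text{(I)}\qquad&X_{t,1}=0~,&&f_1(n)=1~,\\
\text{(II)}\qquad&X_{t,1}=\tfrac12\one_{\{t>T/2\}}~,&&f_1(n)=\one_{\{n\le T/2\}}~.
\end{align*}
Let $\tau$ be the expected number of plays of arm $2$ during the first $T/2$ rounds of instance (II).

In instance (II), always playing arm $1$ shows that $W_T\ge3T/4$. The type $(T/2,T/2)$ shows that $M_T\ge T/8+T/2+T/4=7T/8$. The player's expected base reward is $\tau/2+T/4$, and its fidelity reward is at most $T/2$. Hence
\begin{equation}\label{eq:II}
\E\Reg_T^\alpha\ge\frac{\alpha T}8-\frac\tau2\qquad\text{in instance (II)}~.
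\end{equation}
If $\tau\le\alpha T/8$, this proves both claims. Suppose then that $\tau>\alpha T/8$.

For (i), the two instances give identical feedback during the first $T/2$ rounds. So in instance (I) the policy also plays arm $2$ at least $\tau$ times in expectation. There both benchmarks equal $T$, and each such play loses $1/2$. Thus $\E\Reg_T^\alpha\ge\tau/2>\alpha T/16$.

For (ii), stop instance (II) at time $T/2$. Both benchmarks equal $T/2$, and each play of arm $2$ again loses $1/2$. Thus $\E\Reg_{T/2}^\alpha=\tau/2>\alpha T/16$. \qed

\subsection{Proof of Theorem~\ref{thm:rate} (Minimax lower bound)}
\label{app:rate}

By Theorem~5.1 of \citet{ACFS02}, every policy for the classical problem with $K\ge2$ arms has expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ with respect to the best single arm, on some assignment of rewards in $[0,1]$. Taking $f_j\equiv0$ gives the lower bound $\sqrt{KT}/20$. It remains to prove a lower bound of order $\min\{T,Kb\}$ when $b\ge1$.

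Let $m=\min\{b,\lfloor T/K\rfloor\}$ and let all base rewards be zero. Choose an arm $k$ uniformly at random. Set $f_k(n)=\one_{\{n>m\}}$, and $f_j\equiv0$ for $j\ne k$. All defects are at most $m\le b$. The weak regret equals
\[
T-m-(N_{T,k}-m)_+=\min\{T-m,\ T-N_{T,k}\}~,
\]
and $T-m\ge(K-1)m$.

Fix the internal randomness of the policy, and consider the run in which all feedback is zero. Rank the arms by the time of their $m$-th play in this run, placing last, in any order, those that are played fewer than $m$ times. The actual run agrees with this one at least until the $m$-th play of arm $k$. Suppose that $k$ has rank $i$. If $k$ is played fewer than $m$ times, the regret is $T-m\ge(i-1)m$. Otherwise at least $(i-1)m$ plays go to other arms, and the regret is again at least $(i-1)m$. Averaging over $k$ and over the internal randomness, the expected regret is at least
\[
\frac{(K-1)m}2\ge\frac{Km}4\ge\frac18\min\{T,Kb\}~.
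\]
Some fixed value of $k$ achieves at least this average. \qed

\subsection{Proof of Theorem~\ref{thm:every} (Lower bound for every fidelity function)}
\label{app:every}

Write $\Gamma=\Gamma_T(f)$. We may assume that $\Gamma>0$, since the weak regret is nonnegative for constant base rewards. For $\lambda\in[0,1]$, let $\Phi_\lambda(n)=F(n)-\lambda n$. With base rewards $X_{t,1}=0$ and $X_{t,2}=\lambda$, we have
\[
\Reg_t^\flat=\max_{0\le n\le t}\Phi_\lambda(n)-\Phi_\lambda(N_{t,1})~.
\]
Let $n_1$ attain the maximum in the definition of $\Gamma$. Let $n_0<n_1<n_2\le T$ be the nearest points on either side at which $\ol F=F$, and let $s\in[0,1]$ be the slope of $\ol F$ between them. Then
\[
\Phi_s(n_0)=\Phi_s(n_2)=\Phi_s(n_1)+\Gamma~.
\]
The function $\lambda\mapsto\max_{n\le n_1}\Phi_\lambda(n)-\Phi_\lambda(n_1)$ is continuous. It vanishes at $\lambda=0$, because $F$ is nondecreasing, and it is at least $\Gamma$ at $\lambda=s$. Choose $\lambda\in[0,s]$ at which it equals $\Gamma/2$.

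If $N_{t,1}=n_1$ for some $t\le T$, then $t\ge n_1$ and $\Reg_t^\flat\ge\Gamma/2$. Otherwise $N_{T,1}<n_1$, and since $\lambda\le s$,
\[
\Reg_T^\flat\ge\Phi_\lambda(n_2)-\Phi_\lambda(n_1)-\frac\Gamma2\ge\Phi_s(n_2)-\Phi_s(n_1)-\frac\Gamma2=\frac\Gamma2~.
\]
In both cases $\max_{t\le T}\Reg_t^\flat\ge\Gamma/2$. \qed

\end{document}
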